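# Counting the Peaks of First Passage Time Densities in Linear Models with Subthreshold Oscillations and Weak Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interspike interval density of a resonant neuron has several peaks. We determine their number for the standard model, a harmonic oscillator with frequency $\omega_0$ and fixed friction $\gamma$, driven by weak white noise and absorbed at $x_b>0$. The oscillator starts with zero velocity at $x_0\in[-x_b,x_b)$. For $\gamma\ge2\omega_0$ the first passage time density has exactly one maximum. For $\gamma<2\omega_0$ it has $(\Omega/\pi\gamma)(B+\ln B)+O(1)$ maxima, where $\Omega$ is the damped frequency and $B\to\infty$ is the barrier in units of the temperature. After a noise-independent initial time, the analogous count holds for stable linear systems of any dimension with a differentiable output, provided that the noise-free transient is subthreshold and contains the slowest mode, which is simple and oscillating. We also show that at weak friction the usual Poissonian approximation can be wrong by a factor exponential in $B$.

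## 1. Introduction

The first passage time (FPT) $\tau$ of a random process $x(t)$ is the moment at which it first reaches a threshold $x_b$. In a neuron model with reset this is the interval between two spikes, and its density $\mathcal F(T)$ is what an interval histogram measures. The most conspicuous feature of such a histogram is its number of peaks. For a time-homogeneous one-dimensional diffusion started at a point there is only one, by a theorem of Rösler [1]. Resonant neurons, whose voltage oscillates below the threshold, produce several.

Verechtchaguina, Sokolov and Schimansky-Geier [2,3] studied this effect in the model
$$\ddot x+\gamma\dot x+\omega_0^2x=\sqrt{2D}\,\xi(t),\qquad x(0)=x_0,\quad \dot x(0)=0,\tag{1}$$
with white noise $\xi$, and in its version with coloured noise. From Rice's rate $n_1(t)$ of upcrossings they formed the *Hertz approximation*
$$\mathcal F_H(T)=n_1(T)\exp\Big(-\int_0^Tn_1(t)\,dt\Big),$$
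together with a second-order refinement. They found monomodal, bimodal and multimodal densities, and proposed two rules. First, $\mathcal F_H$ should hold when the relaxation time $\tau_{rel}=2/\gamma$ is much shorter than the mean interval $T_R=(2\pi/\omega_0)e^B$ between upcrossings, where $B=\gamma\omega_0^2x_b^2/2D$. Second, there should be one visible peak for each period completed before relaxation.

Later work has developed such approximations [4], traced the oscillations to complex eigenvalues [5], and observed them as plateaux for an equilibrium start [6]. The rigorous theory of rare passages gives exponential limit laws [7,8], accurate Rice formulas [9], and periodically modulated laws for the passage through a periodic orbit [10]. These results describe a distribution up to small errors and do not fix the sign of $\mathcal F'$. We know of no earlier theorem that gives the number of peaks for eq. (1).

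Here we find this number as $D\to0$, for fixed $\gamma,\omega_0,x_b>0$ and $-x_b\le x_0<x_b$. The density is monomodal if and only if $\gamma\ge2\omega_0$. Otherwise the number of its local maxima is
$$N=\frac{\Omega}{\pi\gamma}\,(B+\ln B)+O(1),\qquad \Omega=\sqrt{\omega_0^2-\gamma^2/4}.\tag{2}$$
This holds even for $x_0=0$, where the noise-free trajectory does not oscillate at all.

There are two obstacles. The last peaks are ripples of relative height of order $e^{-B}$, so we must control the slope of $\mathcal F$ far more accurately than its value. Among the first peaks, $\mathcal F_H$ can be exponentially too large, because the most probable path to an upcrossing may have crossed before.

We first treat bounded times through optimal paths, and then derive a formula for the slope. Both steps work in any dimension. For the oscillator, a maximum principle joins them into a description of the whole time axis.

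## 2. Level crossings and optimal paths

Consider the linear system
$$dZ=AZ\,dt+\varepsilon\Sigma\,dW,\qquad Z(0)=z_0\in\mathbb R^d,$$
with $(A,\Sigma)$ controllable, so that $Z(t)$ has a Gaussian density $p_t(z_0,z)$. The voltage is $x=Z_1$. The first row of $\Sigma$ vanishes, so $v=\dot x$ is a linear function of $Z$. The threshold is $1$, and $x(0)<1$.

Constants $c,C>0$ do not depend on $\varepsilon$, which is always small. *Negligible* means $O(e^{-c/\varepsilon^2})$. We study the zeros of
$$\Theta(T)=\varepsilon^2\mathcal F'(T)/\mathcal F(T).$$

Let $x(T)$ have mean $m(T)$ and variance $\varepsilon^2\sigma^2(T)$. Given $x(T)=1$, the velocity has a variance $\varepsilon^2s^2(T)$ and a mean which we write as $s\eta$. Then $s\eta=m'+(1-m)\sigma'/\sigma$, and Rice's formula reads
$$n_1(T)=\frac{s}{\sqrt{2\pi}\,\sigma}\,e^{-(1-m)^2/2\varepsilon^2\sigma^2}\,\psi(\eta/\varepsilon),\qquad \psi(y)=\int_0^\infty t\,\frac{e^{-(t-y)^2/2}}{\sqrt{2\pi}}\,dt.\tag{3}$$

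Let $\mathbb P_T$ be the law of the path given an upcrossing at $T$, obtained by conditioning on $x(T)=1$ and weighting by $v(T)_+$. The Durbin–Rychlik formula [11] states that
$$\mathcal F(T)=n_1(T)\,\mathbb P_T\big(x<1\text{ on }[0,T)\big).\tag{4}$$
We write $\mathcal F(T|z)$ for this expression with the initial state $z$. For fixed $T$ it is at most $C\varepsilon^{-1}(1+|z|)$.

We shall repeatedly differentiate exponentially accurate estimates. The tool is the Landau–Kolmogorov inequality. If $|g|\le\delta\le1$ and $|g^{(n)}|\le M$ on an interval of length $l\le1$, with $M\ge1$, then
$$|g^{(j)}|\le C_n\,l^{-j}M\,\delta^{1-j/n},\qquad j<n.\tag{5}$$
For large $n$, only an arbitrarily small fraction of the exponent of $\delta$ is lost. A crude bound $M$ is therefore enough.

**Lemma 1.** *For every $j$, $|\mathcal F^{(j)}(T)|\le C_j\varepsilon^{-C_j}$. The bound is locally uniform in $T$ and $(A,\Sigma)$. It is uniform in $T>0$ if $A$ is stable.*

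*Proof.* Let $L$ be the generator and $U(T,z)=\mathbb P_z(\tau\le T)$, extended by zero to $T\le0$. In $\{x<1\}$ this function solves $\partial_TU=LU$, and it is smooth by Hörmander's theorem. Take $\chi\in C_c^\infty(\{x<1\})$ equal to $1$ near $z_0$. Itô's formula for $\chi U$ and an integration by parts give
$$U(T,z_0)=\int_0^\infty\!\!\int G(t,z)\,U(T-t,z)\,dz\,dt,\qquad G=-[L,\chi]^*p_t(z_0,\cdot).$$
The kernel $G$ is supported in a compact set away from $z_0$, so it vanishes to all orders at $t=0$. All derivatives in $T$ can thus be moved onto $G$. Its time derivatives are bounded by powers of $1/\varepsilon$, with an extra factor $e^{-ct}$ if $A$ is stable. Since $0\le U\le1$, the claim follows. ∎

A path $\dot z=Az+\Sigma w$ with $z(0)=z_0$ has the action $\frac12\int|w|^2$. Call it *admissible* if $x\le1$ on $[0,T]$ and $x(T)=1$. Let $R(T)$ be the least action of an admissible path. The constraints are convex, so the optimal path is unique.

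**Lemma 2.** *The function $R$ is $C^1$ on $(0,\infty)$. As $\varepsilon\to0$,*
$$\varepsilon^2\ln\mathcal F(T)\to-R(T),\qquad \Theta(T)\to-R'(T).\tag{6}$$
*The limits persist if $T$ and $(A,\Sigma)$ vary with $\varepsilon$ and converge to a positive time and a controllable pair. In particular they are locally uniform in $T$.*

*Proof.* The path conditioned on $x(T)=1$, with time rescaled to $[0,1]$, is an affine function of $\varepsilon W$ which depends continuously on $T,A,\Sigma$. Schilder's theorem and the contraction principle [12] give its large deviation principle.

Among paths with $\dot x=v$ and $x(T)=1$, the set $\{x<1\text{ on }[0,T),\ v(T)>0\}$ is open. It contains a path of finite action. Indeed, some derivative of $x$ is controlled directly, so every smooth function with the correct initial derivatives is attainable. Convex combinations with this path show that the infimum of the action over the open set is $R(T)$.

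Eq. (4) now gives the first limit. Moreover, under $\mathbb P_T(\,\cdot\,|\,x<1\text{ on }[0,T))$, the state $Z(t_0)$ at a fixed time converges to its value $z_*$ on the optimal path. The Gaussian tails make this convergence hold in $L^2$.

For $|t|\le t_0/2$ put
$$\mathcal F^\flat(T+t)=\int p_{t_0+t}(z_0,z)\,\mathcal F(T-t_0|z)\,dz .$$
This differs from $\mathcal F(T+t)$ only through paths with $\tau\le2t_0$. By the Cauchy–Schwarz inequality their contribution is $O(e^{-M/\varepsilon^2})$, where $M\to\infty$ as $t_0\to0$. Fix $t_0$ small. Lemma 1 and eq. (5) show that the derivatives of $\mathcal F$ and $\mathcal F^\flat$ at $T$ differ by a negligible multiple of $\mathcal F(T)$.

Hence $\Theta(T)$ equals, up to a negligible error, the mean of $\varepsilon^2\partial_t\ln p_t(z_0,Z(t_0))|_{t=t_0}$ under the conditional law above. This is a quadratic polynomial in $Z(t_0)$ with convergent coefficients, so $\Theta(T)$ converges. Since $T$ may vary with $\varepsilon$, the convergence is locally uniform and the limit is continuous. Integration identifies it with $-R'$. ∎

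## 3. The slope of the FPT density

Lemma 2 does not decide the sign of $\mathcal F'$ where $R'=0$, or at times that grow with $1/\varepsilon$. For these we compare $\mathcal F$ with $n_1$.

From now on $A$ is stable and the reset is subthreshold:
$$\sup_{t\ge0}m(t)<1.$$
We normalise $\varepsilon$ and the other coordinates so that the stationary law is $\pi=\mathcal N(0,\varepsilon^2I)$. Let $r$ be the normalised stationary correlation function of $x$, and put
$$B=\frac1{2\varepsilon^2},\quad \omega^2=-r''(0),\quad n_0=\frac{\omega}{2\pi}e^{-B},\quad \lambda=-\max\operatorname{Re}\operatorname{spec}A,\quad e_t=\|e^{tA}\|.$$
The function $e_t$ is nonincreasing, and $e^{-\lambda t}\le e_t\le C(1+t)^de^{-\lambda t}$.

The state $Z(t)$ has mean $e^{tA}z_0$ and covariance $\varepsilon^2(I-e^{tA}e^{tA^{\mathsf T}})$. The memory of the reset is therefore measured by
$$E=e_T\quad(z_0\ne0),\qquad E=e_T^2\quad(z_0=0).$$
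In particular, $\eta$ and its derivatives are $O(E)$ away from $T=0$.

Let $h_T$ be the mean of $x(\cdot)$ given $x(T)=1$ and $v(T)=0$. This is the path of least action which grazes the threshold at $T$. Call a set $\mathcal G$ of times *clear* if there are $u,c>0$ such that, for all $T$ within a fixed distance of $\mathcal G$,
$$T\ge2u,\qquad h_T''\le-c\ \text{ on }[T-u,T],\qquad h_T\le1-c\ \text{ on }[0,T-u].\tag{7}$$
One may decrease $u$ at the cost of decreasing $c$. Gaussian regression gives $h_T(t)=m(t)+r(T-t)+O(e_T)$ in $C^2[0,T]$. Hence $[T_0,\infty)$ is clear for large $T_0$.

Finally, put
$$a=(1-m)s/\sigma^2,\qquad \ell=\psi'/\psi .$$
The numbers $\ell(y)+y$ and $\ell'(y)+1$ are the mean and the variance of the normalised integrand in eq. (3). Since $\psi$ is increasing and log-concave, it follows that
$$-1\le\ell'\le0,\qquad y_-\le\ell(y)\le y_-+\ell(0),\qquad \ell(0)=\sqrt{\pi/2},\tag{8}$$
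where $y_-=\max(-y,0)$.

**Lemma 3.** *Let $\mathcal G$ be clear. There are $\delta>0$ and a rate $\kappa=n_0(1+O(\varepsilon^2))$ with the following properties. For $T\ge\varepsilon^{-3}$ one has $\mathcal F'<0$. For $T\in\mathcal G$ with $T\le\varepsilon^{-3}$ and $|\eta(T)|\le\delta$,*
$$\Theta=a\eta+\varepsilon\ell(\eta/\varepsilon)\,\eta'+\varepsilon^2\big(\ln(s/\sigma)\big)'-\varepsilon^2\kappa+\varrho,\tag{9}$$
*where*
$$|\varrho^{(j)}|\le C\big(\varepsilon E+\varepsilon^{1-j}E^{j+1}\big)\big(|\eta|+\varepsilon\big)^{3/2}+C\varepsilon^3\kappa,\qquad j=0,1,2.\tag{10}$$

The first three terms in eq. (9) are exactly $\varepsilon^2(\ln n_1)'$. The point of eq. (10) is that the error decays together with the transient, until it falls below $\varepsilon^2\kappa$.

*Proof. Step 1: recent crossings.* Let $f(T)$ be the $\mathbb P_T$-probability that $x\ge1$ somewhere on $[T-u,T)$. Excluding only these paths gives
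$$\tilde{\mathcal F}(T)=n_1(T)\,(1-f(T))=\int p_{T-u}(z_0,z)\,\mathcal F(u|z)\,dz .$$
The Gaussian integral shows that $\tilde{\mathcal F}$ also obeys the bounds of Lemma 1 for $T\ge2u$.

We use Slepian's regression representation [9]. Under $\mathbb P_T$ the final velocity $V>0$ has a density proportional to $V\exp(-(V-s\eta)^2/2\varepsilon^2s^2)$, and
$$x=h_T+Vg_T+\varepsilon Y.$$
Here $g_T$ is bounded in $C^2$ uniformly in $T$, with $g_T(T)=0$ and $g_T'(T)=1$. The process $Y$ is centred Gaussian and independent of $V$, with $Y(T)=Y'(T)=0$. Conditioning decreases variances, so $Y$ and $Y'$ have bounded variances and $\operatorname{Var}(Y'(t)-Y'(t'))\le C|t-t'|$.

Choose $V_1$ so that $h_T+Vg_T$ satisfies eq. (7), with $c/2$ in place of $c$, for $V\le V_1$. If $\delta$ is small and $|\eta|\le2\delta$, the probability of $V>V_1$ is negligible.

For $V\le V_1$, a recent crossing requires the velocity to vanish. Thus $\varepsilon|Y'(T-t)|\ge V+ct/2$ for some $t\le u$. The Dudley and Borell inequalities [9] give
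$$\mathbb P\Big(\sup_{t\le l}|Y'(T-t)|>y\sqrt l\Big)\le Ce^{-cy^2}.$$
Summing over the scales $l=2^iV$ bounds the probability of a recent crossing by $Ce^{-cV/\varepsilon^2}$.

Now average over $V$. For $\eta\le0$ its density is at most $CV(|\eta|+\varepsilon)^2/\varepsilon^4$. For $\eta>0$ it is stochastically larger than for $\eta=0$. After decreasing $\delta$ we obtain
$$f\le C(|\eta|+\varepsilon)^2\le\tfrac12 .\tag{11}$$

If $T$ is changed to $T'$, the law of the last segment of length $u$ is reweighted by $e^{H}=p_{T'-u}(z_0,Z)/p_{T-u}(z_0,Z)$, where $Z$ is the state at the start of the segment. Thus
$$f(T')=\mathbb E_T[e^H;\text{ recent crossing}]\,/\,\mathbb E_T[e^H].$$
Under $\mathbb P_T$ we have $V=s\eta_++O(\varepsilon)$ in every $L^p$. Hence $Z=\bar z+O(\varepsilon)$ for a bounded deterministic $\bar z$.

Subtracting from $H$ its value at $\bar z$ leaves the ratio unchanged. Each derivative of $H$ in $T'$ is then a quadratic polynomial in $Z$ that vanishes at $\bar z$ and has coefficients $O(E/\varepsilon^2)$. It is therefore $O(E/\varepsilon)$ in every $L^p$. Differentiating at $T'=T$ and using Hölder's inequality gives
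$$\big|(\ln(1-f))^{(j)}\big|\le C\big(E/\varepsilon+(E/\varepsilon)^j\big)f^{3/4},\qquad j=1,2,3.\tag{12}$$

By eqs. (11) and (12), the estimate (10) follows once we show that
$$(\ln\mathcal F)^{(j)}=(\ln\tilde{\mathcal F}-\kappa T)^{(j)}+O\big(\varepsilon(E+\kappa)\big),\qquad j=1,2,3.\tag{13}$$

*Step 2: remote crossings.* A crossing before $T-u$ requires $V>V_1$ or $\varepsilon\sup|Y|\ge c/2$. Its $\mathbb P_T$-probability is at most
$$C(1+T)e^{-c/\varepsilon^2}.\tag{14}$$
So $(\tilde{\mathcal F}-\mathcal F)/n_1$ is negligible for $T\le\varepsilon^{-3}$.

On an interval of length $\varepsilon^2$ the rate $n_1$ changes by a bounded factor, and $n_1\ge e^{-C/\varepsilon^2}$. By eq. (5), the first three derivatives of $\ln(\mathcal F/\tilde{\mathcal F})$ are negligible too. This proves eq. (13) wherever $E\ge\varepsilon^{10}$, for any negligible $\kappa$.

For small $u$, the proofs of eqs. (11) and (14) also apply to a stationary start. There $h_T(t)=r(T-t)$ and $\eta=0$.

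*Step 3: the killed semigroup.* Let $P_t$ and $K_t$ be the transition operators on $L^p(\pi)$, without and with killing in $\{x\ge1\}$. Let $\Pi_0$ be the projection on constants. We use two standard facts [13]:

- In $L^2$, the operator $P_t$ has norm $e_t^n$ on the Hermite polynomials of degree $n$.
- The operator $P_t$ and its adjoint are contractions from $L^p$ to $L^q$ when $e_t^2\le(p-1)/(q-1)$.

Put $F_u=\mathcal F(u|\cdot)$. Its $L^1$ norm is $\theta n_0$, where $\theta=1+O(\varepsilon^2)$ by eq. (11). Fix a large $t_1$ and write $T=u+(n+1)t_1+t$ with $t\in[t_1,2t_1)$. Let $\mu_0$ and $\mu$ be the densities of $Z(t_1)$ relative to $\pi$, without and with killing. With
$$P=P_{t_1},\qquad K=K_{t_1},\qquad \varphi_0=P_tF_u/n_0,\qquad \varphi=K_tF_u/n_0,$$
the Markov property gives
$$\mathcal F(T)/n_0=\langle\mu,K^n\varphi\rangle,\qquad \tilde{\mathcal F}(T)/n_0=\langle\mu_0,P^n\varphi_0\rangle .$$

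We have $0\le\mu\le\mu_0$ and $0\le\varphi\le\varphi_0$. Both differences have $L^1$ norm at most $e^{-c_1B}$, with $c_1\in(0,1)$ independent of $t_1$. For $\varphi$ this is eq. (14) with a stationary start. For $\mu$ it is Borell's inequality, since $\sup m<1$ and $\sigma\le1$. When $z_0=0$, the same inequality gives $\|\mu_0-\mu\|_1\le e^{-0.9B}$.

Let $\beta=c_1/100$. For large $t_1$ we have $e_{t_1}\le1/5$ and
$$\|\mu_0\|_8\le e^{\beta B},\qquad \|\varphi_0\|_8\le e^{\beta B}.$$
The first bound is a Gaussian integral. For the second, interpolation with $\|F_u\|_2\le C/\varepsilon$ gives $\|F_u\|_p\le n_0e^{\beta B}$ for some $p>1$, and $P_t$ maps $L^p$ to $L^8$.

Interpolating between $L^1$ and $L^8$, both differences have $L^2$ norm at most $e^{-c_1B/3}$. When $z_0=0$ we also get $\|\mu_0-\mu\|_{8/7}\le e^{-3B/4}$.

Put $\Delta=K-P$. For a stationary start, $\mathbb P(\tau\le t_1)\le Ce^{-B}$ by Rice's formula, and
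$$|\langle g_1,\Delta g_2\rangle|\le\mathbb E\big[\,|g_1(Z(0))\,g_2(Z(t_1))|;\ \tau\le t_1\big].$$
Hölder's inequality therefore gives
$$|\langle g_1,\Delta g_2\rangle|\le Ce^{-3B/4}\|g_1\|_8\|g_2\|_8,\qquad \|\Delta\|_{2\to2}\le Ce^{-2B/5}.\tag{15}$$
For the second bound, use the exponents $5/3$ and $5/2$, and then the contraction $P:L^{6/5}\to L^6$.

*Step 4: long times.* Let $\Gamma$ be the circle $|\zeta|=e^{-\lambda t_1}(1+\varepsilon^4)$. The operator $P_t-\Pi_0$ and its adjoint have norm $O(e_t)$ on $L^2$, and hence on $L^8$. So $(\zeta-P)^{-1}$ and its adjoint are bounded on both spaces by a power of $1/\varepsilon$, on and outside $\Gamma$, away from $\zeta=1$.

By eq. (15), the spectrum of $K$ outside $\Gamma$ is one simple real eigenvalue $e^{-\kappa t_1}$. Its projection is $\Pi=\Pi_0+O(\|\Delta\|)$. Since $\Pi$ has rank one and commutes with the semigroup, $K_t\Pi=e^{-\kappa t}\Pi$ for all $t$. Consequently
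$$\frac{\mathcal F}{n_0}=\theta'e^{-\kappa T}+\oint_\Gamma\zeta^n\langle\mu,(\zeta-K)^{-1}\varphi\rangle\frac{d\zeta}{2\pi i},\tag{16}$$
where $\kappa$ and $\theta'-\theta$ are negligible. The same formula holds for $\tilde{\mathcal F}$, with $\theta,0,\mu_0,P,\varphi_0$ in place of $\theta',\kappa,\mu,K,\varphi$.

For $T\ge\varepsilon^{-3}$ the integral in eq. (16) is $O(e^{-\lambda T/2})$. Moreover, $\tau$ is finite and $\mathbb P(\tau\le\varepsilon^{-3})$ is negligible. Integrating over $T\ge\varepsilon^{-3}$ gives $\kappa=n_0(1+O(\varepsilon^2))$. By eq. (5), the derivative of the integral is $O(e^{2B-\lambda T/4})$. Hence $\mathcal F'<0$ in this range.

For $T\le\varepsilon^{-3}$ we have $|\zeta|^n\le Ce_T$ on $\Gamma$. We compare the two contour integrals in two stages.

First replace $K$ by $P$ and $\mu$ by $\mu_0$. Expand the resolvent in $\Delta$, using the first bound of eq. (15) for the linear term and the second for the remainder. The error is $O(e^{-cB}e_T)$. For $z_0=0$ the $L^{8/7}$ bound improves it to $O(e^{-2B/3}e_T)$, and
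$$e^{-2B/3}e_T\le e^{-B/6}\big(e_T^2+e^{-B}\big).$$

Then replace $\varphi$ by $\varphi_0$. This costs at most $\|(P^n-\Pi_0)^*\mu_0\|_2\,\|\varphi-\varphi_0\|_2$. The first factor is at most $CEe^{\beta B}$, because for $z_0=0$ the function $\mu_0$ is even and has no component of degree one. Altogether
$$\frac{\mathcal F-\tilde{\mathcal F}}{n_0}=\theta'e^{-\kappa T}-\theta+O\big(e^{-cB}(E+\kappa)\big).\tag{17}$$
By eq. (5), this may be differentiated three times, with a smaller $c$.

Where $E\le\varepsilon^{10}$, eqs. (3) and (12) show that $\tilde{\mathcal F}/n_0-\theta$ and its first three derivatives are $O(E/\varepsilon^2)$. Taking logarithms in eq. (17) then gives eq. (13) in this remaining range. ∎

The peaks at late times can now be counted. Let $z_0\ne0$. Since $\sigma=1+O(e_T^2)$, we have $a\eta=m'+O(e_T^2)$, and likewise for the derivatives. For $T_0\le T\le\varepsilon^{-3}$, eqs. (8)–(10) reduce to
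$$\Theta^{(j)}=(m'-\varepsilon^2\kappa)^{(j)}+O\big(e_T^2+\varepsilon e_T+\varepsilon^3\kappa\big),\qquad j=0,1.\tag{18}$$
This also holds for $j=2$ when $e_T\le\varepsilon$. Thus the density rises essentially when the noise-free velocity exceeds $\varepsilon^2\kappa$.

**Theorem 1.** *Consider a stable, controllable linear system with a differentiable output and a subthreshold reset, as above. Suppose that the eigenvalues of $A$ with the largest real part are one simple pair $-\lambda\pm i\Omega$, with $\Omega>0$, and that this mode is present in $m(t)$. Then there is a $T_0$, independent of $\varepsilon$, such that $\mathcal F$ has*
$$\frac{\Omega}{2\pi\lambda}(B+\ln B)+O(1)$$
*local maxima in $[T_0,\infty)$ as $\varepsilon\to0$. The last one lies at $(B+\ln B)/\lambda+O(1)$. For fixed $\rho>0$, the number of these maxima that exceed the preceding minimum by a factor of at least $1+\rho$ is $(\Omega/2\pi\lambda)\ln B+O(1)$.*

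*Proof.* Here $e_T\asymp e^{-\lambda T}$. The function $e^{\lambda T}m'(T)$ approaches, with its derivatives, a nonzero sinusoid of frequency $\Omega$. Define $T_*$ by $e^{-\lambda T_*}=\varepsilon^2\kappa$, so that $\lambda T_*=B+\ln B+O(1)$. Take $T_0$ and $C$ large, and apply eq. (18) in three ranges.

- On $[T_0,T_*-C]$, the function $e^{\lambda T}\Theta$ is $C^1$-close to the sinusoid. It has two simple zeros per period.
- On $[T_*-C,T_*+C]$, the pair $e^{\lambda T}(\Theta',\Theta'')$ is close to $e^{\lambda T}(m'',m''')$, which stays away from zero. The interval splits into boundedly many pieces on which $\Theta'$ or $\Theta''$ keeps its sign. Rolle's theorem bounds the number of zeros.
- Beyond $T_*+C$ we have $\Theta<0$.

This gives the count and the position of the last maximum. The increase of $\ln\mathcal F$ over a rising flank near $T$ is $O(Be^{-\lambda T})$, and it has exactly this order in the first range. The last assertion follows. ∎

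Theorem 1 covers, for example, the underdamped oscillator driven by Ornstein–Uhlenbeck noise with correlation time below $2/\gamma$. It suffices that the noise and the velocity are reset to zero and that $x_0\in[-x_b,x_b)$ is nonzero.

## 4. Harmonic oscillator driven by white noise

For eq. (1) we can control the initial times as well.

**Theorem 2.** *Fix $\gamma,\omega_0,x_b>0$ and $x_0$, and let $D\to0$.*

*(a) If $\gamma\ge2\omega_0$ and $x_0<x_b$, then for small $D$ the derivative $\mathcal F'$ has exactly one zero on $(0,\infty)$.*

*(b) If $\gamma<2\omega_0$ and $-x_b\le x_0<x_b$, then the number of local maxima of $\mathcal F$ on $(0,\infty)$ is given by eq. (2).*

*(c) Let $-x_b\le x_0<x_b$ and $x_0\ne0$. If $\gamma/\omega_0$ is small enough, depending on $x_0/x_b$, then there is a fixed interval of times on which $\mathcal F\le e^{-cB}\mathcal F_H$ for small $D$.*

The rest of this section is the proof. We use units with $\omega_0=x_b=1$, so that $D=\gamma\varepsilon^2$. The function $r$ solves $r''+\gamma r'+r=0$ with $r(0)=1$ and $r'(0)=0$. The impulse response is $k=-r'$. Then
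$$m=x_0r,\qquad \sigma^2=2\gamma\int_0^Tk^2,\qquad s^2=2\gamma\int_0^Tk'^2-\frac{\gamma^2k^4}{\sigma^2},$$
$$\eta=\frac{kJ}{\sigma^2s},\qquad J=\gamma k(1-x_0r)-x_0\sigma^2 .\tag{19}$$
The reset is subthreshold in all cases of the theorem.

The action of a path $h$ is $(4\gamma)^{-1}\int(h''+\gamma h'+h)^2$. Let $S(T;x,v)$ be its minimum for a given final state, ignoring the threshold. At $(x,v)=(1,0)$ we have
$$S=\frac{(1-m)^2}{2\sigma^2}+\frac{\eta^2}2,\qquad \partial_vS=-\frac\eta s,\qquad \partial_TS=-\eta(a-\eta').$$
The optimal force at the final time is $2\gamma\,\partial_vS$. The Hamilton–Jacobi equation at $(1,0)$ reads $\partial_TS=\partial_vS-\gamma(\partial_vS)^2$. These two facts give
$$h_T''(T)=-1-\frac{2\gamma\eta}s,\qquad a-\eta'=\frac1s\Big(1+\frac{\gamma\eta}s\Big).\tag{20}$$

If the final velocity is left free, the path of least action is instead
$$\hat h_T(t)=x_0r(t)+\big(1-x_0r(T)\big)\frac{Q(t,T)}{Q(T,T)},\qquad Q(t,T)=\int_0^tk(t-t')\,k(T-t')\,dt'.\tag{21}$$

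**A maximum principle.** We claim that for $-1\le x_0<1$ the grazing path never reaches the threshold earlier:
$$h_T<1\quad\text{on }[0,T).\tag{22}$$
For a path with zero velocity at both ends and end values $y_1,y_2$,
$$\int(h''+\gamma h'+h)^2=\int\big[(h''+h)^2+\gamma^2h'^2\big]+\gamma(y_2^2-y_1^2).$$
The integral on the right is positive definite and invariant under time reversal. Its minimum is therefore $p(y_1^2+y_2^2)-2qy_1y_2$ with $|q|<p$, where $p$ and $q$ depend on the duration.

Let $t\in(0,T)$ be a critical point of $h_T$. Then $h_T$ is also optimal among paths with zero velocity at $0$, $t$ and $T$. Minimising over the value at $t$ gives
$$h_T(t)=\frac{q_1x_0+q_2}{p_1+p_2},$$
where the indices refer to the two subintervals. Hence $|h_T(t)|<1$ at every interior critical point, which proves eq. (22).

**Rising and falling flanks.** We next show that
$$R'(T)\,\eta(T)<0\qquad\text{whenever }\eta(T)\ne0.\tag{23}$$
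Assume first that $-1\le x_0<1$.

Let $\eta<0$. Then $h_T$ has the least action among all paths with $x(T)=1$ and $v(T)\ge0$. It is admissible by eq. (22). Thus $R=S(T;1,0)$ near $T$, and $R'=|\eta|(a-\eta')$. Admissibility forces $h_T''(T)\le0$. By eq. (20), $\gamma\eta/s\ge-1/2$, and so $R'>0$.

Let $\eta>0$. Now the optimal admissible path $h$ may touch the threshold earlier, and we do not know it explicitly. Suppose that $h'(T)=0$. Then $h=h_T$ by eq. (22). But $h_T+Vg_T$ is admissible for small $V>0$, and it has a smaller action because $\partial_vS<0$. Hence $h'(T)>0$.

Continue $h$ past $T$ without force. For small $t>0$, choose $\vartheta$ so that the path $m+(1-\vartheta)(h-m)$ equals $1$ at $T+t$. Then $\vartheta\sim t\,h'(T)/(1-m(T))$. This path is below $1$ on $[0,T]$ and increases on $[T,T+t]$, so it is admissible. Therefore $R(T+t)\le(1-\vartheta)^2R(T)$. Since $R(T)>0$, we get $R'(T)<0$.

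There remains the case $\gamma\ge2$, $x_0<-1$. Here $r$ and $k$ are positive, so $\eta>0$. In eq. (21) the term $x_0r(t)$ increases, and $Q(t,T)\le Q(T,T)$ by the Cauchy–Schwarz inequality. So $\hat h_T$ is admissible, and $R'=-a\eta<0$. This completes the proof of eq. (23).

By Lemma 2, $\mathcal F'$ has the sign of $\eta$ on every compact set of positive times on which $\eta\ne0$, once $\varepsilon$ is small.

**Short times.** Let $T\to0$ and $\varepsilon\to0$ in any manner, and measure time in units of $T$. The friction becomes $\gamma T$, the frequency $T$, and the noise amplitude $\varepsilon\sqrt{2\gamma T^3}$. The limiting system is a free particle. Its optimal path is a monotone cubic, with $R(t)=3(1-x_0)^2/2t^3$.

Lemma 2 gives $\mathcal F'(T)>0$ eventually along every such sequence. Hence $\mathcal F'>0$ on a fixed interval $(0,T_1]$ for all small $\varepsilon$. By eq. (19), $\eta$ is also positive at short times.

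**The zeros of $\eta$.** Let $x_0\ne0$. Being analytic, $\eta$ has finitely many zeros in $[T_1,T_0]$. Those with $k=0$ are simple, since there $J=-x_0\sigma^2\ne0$. Elsewhere $J=\gamma k(1-x_0G)$, where
$$G=\frac{\sigma^2}{\gamma k}+r,\qquad G'=\frac{\gamma k^3-\sigma^2k'}{\gamma k^2},\qquad (\gamma k^3-\sigma^2k')'=\gamma k^2k'+\sigma^2(\gamma k'+k).\tag{24}$$
If $G'=0$, then $k$ and $k'$ have the same sign, so $G''\ne0$. Every zero of $\eta$ is thus simple or double.

By eqs. (20) and (22), a small neighbourhood of such a zero is clear, and both $a$ and $a-\eta'$ are positive there. Lemma 3 and eq. (8) give
$$\Theta=a\eta+\eta_-\eta'+O(\varepsilon).$$
So $\Theta$ has the sign of $\eta$ outside the interval on which $|\eta|\le C\varepsilon$. On that interval we differentiate eq. (9).

- At a simple zero, $\Theta'=\eta'(a+\ell'\eta')+o(1)$. The bracket lies between $a$ and $a-\eta'$. Hence $\Theta$ has exactly one zero.
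- At a double zero, $\eta'=O(\sqrt\varepsilon)$ and $\varrho''=O(\sqrt\varepsilon)$, so $\Theta''=a\eta''+o(1)$. Hence $\Theta$ has at most two zeros.

The number of critical points of $\mathcal F$ in $(0,T_0]$ is therefore bounded. Theorem 1, with $\lambda=\gamma/2$, now proves (b) for $x_0\ne0$.

**Strong friction.** Let $\gamma\ge2$. Then $k>0$, and $k'$ changes sign once. For large $T$ both $k$ and $-k'$ are of order $e_T$, also at critical damping.

Suppose that $0<x_0<1$. By eq. (24), the function $\gamma k^3-\sigma^2k'$ increases from zero while $k'>0$, and it is positive afterwards. So $G'>0$, and $G$ increases from $1$ to $\infty$. Hence $\eta$ has a single, simple zero. Taking $T_0$ beyond it, we find exactly one zero of $\mathcal F'$ in $(0,T_0]$. After $T_0$, eq. (18) with $m'=-x_0k$ gives $\Theta<0$.

Suppose that $x_0\le0$. Then $\eta>0$ throughout, so $\mathcal F'>0$ on $(0,T_0]$. For $T_0\le T\le\varepsilon^{-3}$, Lemma 3 gives
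$$\Theta^{(j)}=(b-\varepsilon^2\kappa)^{(j)}+O\big(E^2+\varepsilon E+\varepsilon^3\kappa\big),\qquad j=0,1,$$
with $b=|x_0|k$ for $x_0<0$ and $b=\gamma k^2$ for $x_0=0$. In both cases $b\asymp-b'\asymp E$. Thus $\Theta$ is positive while $E\ge C\varepsilon^2\kappa$, negative once $E\le c\varepsilon^2\kappa$, and strictly decreasing in between. This proves (a).

**Reset to the rest state.** Let $\gamma<2$ and $x_0=0$. Then $E=e_T^2\asymp e^{-\gamma T}$. The function $\eta=\gamma k^2/\sigma^2s$ is nonnegative, with double zeros at $t_n=n\pi/\Omega$. The action $R$ never increases, so any early peaks must come from the prefactor.

We apply Lemma 3 on $[T_0,\infty)$ and near each $t_n\le T_0$. At all other times we already know that $\mathcal F'>0$. The lemma gives
$$\Theta=\gamma k^2/\sigma^4-\varepsilon^2\kappa+O\big(\varepsilon|k|e_T+\varepsilon^2E+\varepsilon^3\kappa\big).\tag{25}$$
For $|T-t_n|\le C\varepsilon$, the first three terms of eq. (9) are all $O(\varepsilon^2E)$ and must be kept. With $y_1=k/\sigma^2$ and $y_2=\varepsilon k'/s$ they give
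$$\Theta=\gamma\Big(y_1^2+2\sqrt{\pi/2}\;y_1y_2+y_2^2\Big)-\varepsilon^2\kappa\,(1+O(\varepsilon))+o(\varepsilon^2E).$$
Since $\pi/2>1$, the quadratic form is indefinite. Therefore $\Theta<0$ at the time, just before $t_n$, at which $y_1=-y_2$.

Define $T_*$ by $e^{-\gamma T_*}=\varepsilon^2\kappa$. We distinguish two overlapping ranges.

- Where $E\ge\kappa$, eq. (25) gives $\Theta>0$ outside the windows $|T-t_n|\le C\varepsilon$. Inside them, eqs. (9) and (10) give $\Theta''=2\gamma k'^2/\sigma^4+o(E)>0$.
- Where $E\le C\kappa$, the same equations give $\Theta=\gamma k^2-\varepsilon^2\kappa+o(E+\varepsilon^2\kappa)$, together with two derivatives. For $T\le T_*-C$, the function $\Theta$ is then positive outside small neighbourhoods of the $t_n$, and strictly convex inside them.

Hence there is exactly one maximum near each $t_n\le T_*-C$, and none elsewhere in this range. The functions $(k^2)'$ and $(k^2)''$ have no common zero, so Rolle's theorem allows only $O(1)$ zeros in $[T_*-C,T_*+C]$. Later, $\Theta<0$. The total is $\Omega T_*/\pi+O(1)$, which is eq. (2) again. Compared with $x_0\ne0$, the peaks come twice as often and last half as long. This completes (b).

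**Weak friction.** Let $x_0\ne0$. Choose $T$ with $\cos T=0$ and $x_0\sin T=-|x_0|$. As $\gamma\to0$, eq. (21) converges in $C^1[0,T]$ to
$$|x_0|\sin(t-T)+\frac tT\cos(t-T).$$
The final velocity is $|x_0|+1/T>0$. For large $T$, the maximum over the last period is close to $\sqrt{1+x_0^2}>1$.

Fix such a $T$, and then a small $\gamma$. We have $\eta(T)>0$, and $\hat h_T$ is not admissible. Since $\hat h_T$ is the unique unconstrained minimiser,
$$R(T)>\frac{(1-m)^2}{2\sigma^2}.$$
By continuity this holds on an interval of times. The subthreshold reset implies $\int_0^Tn_1\to0$, so by eq. (3) the right side is the limit of $-\varepsilon^2\ln\mathcal F_H$. Eq. (6) now proves (c), and with it Theorem 2. ∎

## 5. Conclusions

At weak noise, and for a reset with zero velocity in $[-x_b,x_b)$, critical damping is the exact boundary between monomodal and multimodal FPT densities of the oscillator. Below it, the number of peaks is to leading order the number of periods in a relaxation time multiplied by $\ln(\omega_0T_R)$.

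For $x_0\ne0$, peaks of a fixed contrast obey the same rule with $\ln\ln(\omega_0T_R)$ as the multiplier. This makes the rule of [2] for the visible peaks precise. On the other hand, the condition $\tau_{rel}\ll T_R$ does not guarantee a small relative error of the Hertz approximation, since the ratio $\tau_{rel}/T_R$ tends to zero in Theorem 2(c).

All statements are asymptotic in the noise intensity, and their constants depend on the friction and the reset. We have not proved that the overdamped density is monomodal at every noise intensity. For other resets, and in higher dimensions, the peaks before $T_0$ remain uncounted, because there we have no substitute for the maximum principle (22).
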